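# Greedy Recursive Partitioning and the Rate-Distortion Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-structured vector quantizers are designed by greedy growing, one halfspace split at a time. Nobel proved that such growth drives distortion to zero. This paper asks how many bits are spent on the way.

We study the procedure that always makes the split with the largest reduction of distortion per unit increase of entropy, with a small charge per split when the source is not finitely supported. Its entropy is shown to be at most six times Shannon's rate-distortion function, for every source with finite second moment, in every dimension, and at every distortion level. The factor tends to one as the distortion tends to zero. As the block length grows, the procedure attains the rate-distortion function of every stationary Gaussian source and every binary memoryless source. In the same limit, its excess rate vanishes at high resolution for every stationary source with finite variance and finite differential entropy rate.

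Versions of the factor-six bound hold for a polynomial-time splitting rule, and for trees grown from stationary ergodic training data. Without the normalization by entropy, the rate can be exponentially larger than the optimum.

## 1 Introduction

A vector quantizer that is to be refined progressively is usually built as a binary tree. The designer starts with one cell and repeatedly cuts a cell by a hyperplane, choosing each cut for its immediate benefit. No cut is revised. Nobel [16] proved that this is enough to make the distortion vanish, with no outside correction of the procedure.

For data compression one also needs to know how many bits are required to reach a given distortion. The benchmark is the rate-distortion function $R(D)$. Codes that approach $R(D)$ may be designed globally, for a single value of $D$, with cells of any shape. A greedy tree has none of these freedoms. This paper shows that it nevertheless comes within an absolute constant of $R(D)$ for every source, provided that splits are ranked by the distortion they save per unit of entropy.

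### 1.1 Overview

The analysis follows the tree as the best available saving $u$ per unit of entropy decreases. It rests on three facts.

a. When no split saves more than $u$ per nat, every cell is sub-Gaussian, with variance parameter of order $u$.

b. Within a sub-Gaussian cell, a competing code can be correlated with subsequent splits only to the extent that it shares information with them.

c. By the chain rule, the information shared at different values of $u$ adds up to at most the rate of the competing code.

The dimension plays no part in this argument. For long blocks, a sharp form of (a) gives exact asymptotic results.

Rate means entropy throughout. We make no claim that the trees are shallow or have few leaves, and the constant six is not claimed to be sharp.

### 1.2 Relation to Previous Work

Riskin and Gray [18] ranked splits by the reduction of distortion per unit of expected depth. The entropy criterion studied here is that of Balakrishnan, Pearlman and Lu [1] (see also [12]), and is the tree-growing counterpart of entropy-constrained quantization [5]. Nobel and Olshen [17] studied termination and continuity of greedy growing. Nobel [16], whose framework we follow, proved consistency for the unnormalized criterion. Dasgupta and Freund [7] and Verma, Kpotufe and Dasgupta [21] bounded the decay of distortion with depth for several partition trees, under assumptions of low intrinsic dimension. We know of no published bound that compares a greedily grown tree with $R(D)$ for a general source.

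The high-resolution analysis of Neuhoff and Lee [14], surveyed in [9], suggests that conventionally designed trees have roughly cubical cells, and hence a loss that persists in high dimensions. Theorem 3 below shows that the entropy criterion has no such loss.

Other kinds of codes are known to approach $R(D)$. Dithered scalar quantizers do so to within an additive term proportional to the dimension [22, 23], which says little when $R(D)$ is much smaller than the dimension. The one-shot codes of Li and El Gamal [10] have logarithmic redundancy, but are unstructured and tied to one value of $D$. Venkataramanan, Sarkar and Tatikonda [20] and No and Weissman [15] attain the memoryless Gaussian rate-distortion function with many small randomized refinements. Marco and Neuhoff [13] showed that distant thresholds attain its slope at rate zero. The same effect underlies Theorem 3(a).

The passage from a sub-Gaussian bound to an information inequality is standard [3, 19]. Comparing a greedy solution with an optimal one across a fixed ratio of scales is in the spirit of [4, 8].

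### 1.3 Summary

Sections 2 and 3 define the quantizers and the procedure, and Section 4 states the results. Section 5 establishes facts (a) and (b). Section 6 proves the factor-six bound, and Section 7 reduces the factor toward one. Long blocks are treated in Section 8 and training data in Section 9. Technical proofs appear in the appendices.

## 2 Basic Definitions

Let $X\in\mathbb R^d$ have distribution $P$, with $V=E\|X-EX\|^2\in(0,\infty)$. For a random vector $\xi$, write $\|\xi\|_2=(E\|\xi\|^2)^{1/2}$. Logarithms are natural, $H_b$ is the binary entropy function, and $h$ is differential entropy. The letter $Z$ denotes a standard normal vector independent of $X$.

### 2.1 Tree-structured Vector Quantizers

A *tree* $T$ is a finite recursive partition of $\mathbb R^d$ by halfspaces into cells of positive probability. Its terminal cells are called *leaves*, and $T(x)$ is the centroid of the leaf containing $x$. The distortion and entropy of $T$ are
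$$D(T)=E\|X-T(X)\|^2,\qquad H(T)=-\sum_{\text{leaves }U}P(U)\log P(U).$$
We write $T\le T'$ if $T'$ is obtained from $T$ by further splitting.

### 2.2 The Rate-Distortion Function

The rate-distortion function of $P$ is
$$R(D)=\inf\{I(X;Y): E\|X-Y\|^2\le D\}.$$
It is convex and nonincreasing, finite and continuous on $(0,\infty)$, and positive on $(0,V)$. Every tree satisfies $H(T)\ge R(D(T))$. We also use the Gaussian upper bound on $R$, the reverse water-filling formula and the Shannon lower bound; see [2].

## 3 The Growing Procedure

### 3.1 Scoring a Split

Let $U$ be a cell with probability $w$ and centroid $c$. A *split* of $U$ is a halfspace $A$ with $p=P(A\mid U)\in(0,1)$. Put $q=1-p$, and let $c_1,c_0$ be the centroids of $U\cap A$ and $U\setminus A$. The split lowers distortion and raises entropy by the positive amounts
$$\Delta D=wpq\|c_1-c_0\|^2=\frac{w}{pq}\big\|E[(X-c)1_A\mid U]\big\|^2,\qquad \Delta H=wH_b(p).\tag{1}$$
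Its *score* is
$$s=\frac{\Delta D}{\Delta H+\delta},$$
where $\delta\ge0$ is a fixed *charge*. We allow $\delta=0$ only when $P$ has finite support. For other sources, a positive charge keeps the procedure from stalling on ever smaller splits.

### 3.2 Local Splitting Rules

A *rule* assigns a split to every cell on which $P$ is not a point mass. Given $\mathcal Y\subseteq\mathbb R^d$, the *$\mathcal Y$-directions* of a cell with centroid $c$ are the unit vectors $(y-c)/\|y-c\|$, $y\in\mathcal Y\setminus\{c\}$.

**Definition:** A rule is *$\mathcal Y$-admissible* if its split scores at least as high as every split $\{x:\langle\theta,x\rangle>z\}$ in which $\theta$ is a $\mathcal Y$-direction. It is *optimal* if it is $\mathbb R^d$-admissible.

Optimal rules exist (Appendix C), but may be expensive to compute. If $P$ is supported on a set $\mathcal Y$ of $n$ points, one obtains a $\mathcal Y$-admissible rule by sorting the points along each $\mathcal Y$-direction and scanning the thresholds. We call this the *support rule*. It takes $O(n^2(d+\log n))$ operations per cell, and there are fewer than $2n$ cells in all.

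### 3.3 Description of the Procedure

**Initialize:** Let $T_0$ consist of the single cell $\mathbb R^d$.

**Iterate:** If $D(T_{j-1})=0$, stop. Otherwise apply the rule to the leaves of $T_{j-1}$, and form $T_j$ by making a proposed split of highest score. Call that score $s_j$.

Ties may be broken arbitrarily. Any resulting sequence $T_0,T_1,\ldots$ is a *run*.

**Definition:** The *rate curve* $G$ of a run is the piecewise linear function through the points $(D(T_j),H(T_j))$. It is extended by $0$ above $V$, by its limit at $\inf_jD(T_j)$, and by $+\infty$ below that value.

Points on the segments are realized by time-sharing between two consecutive trees. Since $R$ is convex, $G\ge R$. For a general source, put
$$\bar G(D)=\limsup_{\delta\downarrow0}\ \sup G(D),$$
where the supremum is over all runs of optimal rules with charge $\delta$.

## 4 Overview of Principal Results

### 4.1 Arbitrary Sources

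The first result applies to the empirical distribution of any training set.

**Theorem 1** *Let $P$ have finite support and let $\delta=0$.*

a. *Every run of an optimal rule satisfies $G(D)\le 6R(D)$ for all $D\ge0$. In particular, $H(T_j)\le6R(D(T_j))$ for every $j$.*

b. *Every run of the support rule satisfies $G(D)\le6R(D/2)$ for all $D\ge0$.*

Some factor larger than one is unavoidable. For a fair bit there is only one split, and $G(D)/R(D)\to2\log2$ as $D\uparrow V$.

**Theorem 2** *Let $P$ have finite second moment. Then*

a. *$\bar G(D)\le6R(D)$ for every $D>0$;*

b. *$\bar G(D)\le(1+36\epsilon)R(\epsilon^3D)$ for every $D>0$ and $0<\epsilon\le1/4$;*

c. *$\bar G(D)/R(D)\to1$ as $D\downarrow0$.*

### 4.2 Long Blocks

Consider a real stationary process with variance $\sigma^2\in(0,\infty)$. Let $\bar G_d$ and $R_d$ be the functions above for a block of $d$ consecutive samples, and set
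$$g(D)=\limsup_{d\to\infty}\frac{\bar G_d(dD)}{d},\qquad r(D)=\lim_{d\to\infty}\frac{R_d(dD)}{d}.$$
Thus $r$ is the rate-distortion function of the process, and $g\ge r$.

**Theorem 3**

a. *For every $D>0$, $g(D)$ is at most the rate-distortion function of the Gaussian process with the same covariances. In particular, $g=r$ for every stationary Gaussian process.*

b. *If the process is i.i.d. with values in $\{0,1\}$, then $g=r$.*

c. *If the process has finite differential entropy rate, then $g(D)-r(D)\to0$ as $D\downarrow0$.*

The equality $g=r$ cannot hold for all sources, because the trees of a run are nested and some sources are not successively refinable [6].

### 4.3 Training Data

Let $X_1,X_2,\ldots\in\mathbb R^d$ be stationary and ergodic with distribution $P$, and let $\hat P_n$ be the empirical distribution of the first $n$ vectors. Take any run of an optimal rule on $\hat P_n$. Let $Q_n$ be the code that time-shares two consecutive trees so as to have empirical distortion $D$. Its codewords are the empirical centroids, and its ideal code lengths are $-\log\hat P_n(U)$.

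**Theorem 4** *Let $P$ be absolutely continuous with finite second moment, and let $0<D<V$. There is a $\delta_0>0$ such that, for each charge $\delta\in(0,\delta_0)$, with probability one,*

a. *the distortion of $Q_n$ under $P$ tends to $D$;*

b. *the mean code length of $Q_n$ under $P$ has limit superior at most $6R(D)$.*

### 4.4 The Need for Normalization

The procedure of [16] ranks splits by $\Delta D$ alone. It allows any rule that reduces distortion at least as much as the best axis-parallel split.

**Theorem 5** *Let $m$ be a positive multiple of $8$. There is a finitely supported source in $\mathbb R^{9m/8}$ with $R(1/4)\le\log m$, for which every tree with distortion at most $1-1/m$ produced by the procedure of [16] has entropy at least $(m/8)\log2$.*

The proof is given in Appendix D.

## 5 Preliminary Results

Fix a run of a $\mathcal Y$-admissible rule. For $u>0$, let $S_u$ be its first tree at which no proposed split has score above $u$. Each split made before that time has $\Delta H+\delta<\Delta D/u$. Hence $S_u$ exists, and if it has $k$ splits then
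$$H(S_u)+k\delta\le V/u.\tag{2}$$
Let $L_u$ be the leaf of $S_u$ containing $X$, and put $F(u)=D(S_u)$. The trees $S_u$ grow as $u$ decreases, so $F$ is nondecreasing.

Define $G^+$ in the same way as $G$, with $H(T_j)+j\delta$ in place of $H(T_j)$.

**Lemma 1** *For every $D\ge0$,*
$$G(D)\le G^+(D)\le\int_0^\infty\frac{(F(u)-D)_+}{u^2}\,du=\sup_{\lambda>0}\int_\lambda^\infty\frac{F(u)-D}{u^2}\,du.$$

**Proof:** Suppose that $D(T_j)<x<D(T_{j-1})$. If $u\ge s_j$ then $S_u\le T_{j-1}$, and so $F(u)>x$. Therefore
$$-(G^+)'(x)=\frac1{s_j}\le\int_0^\infty 1\{F(u)>x\}\,\frac{du}{u^2}.$$
Integrating over $x>D$ gives the second inequality. (If $D<\inf_jD(T_j)$, the integral in the statement is infinite.) The equality holds because $F$ is monotone. □

Put $\kappa=1+2\log2$ and $m(p)=\sqrt{p(1-p)H_b(p)}$. Let $a_\kappa=0$, and let $a_K=\log(1+e/(K-1))$ for $1<K<\kappa$. The following scalar estimate is proved in Appendix A.

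**Lemma 2** *Let $\xi$ be an integrable random variable such that $E[\xi;\,\xi>z]\le m(\Pr\{\xi>z\})$ for every real $z$. Then for $\beta\ge0$ and $1<K\le\kappa$,*
$$Ee^{\beta\xi}\le\exp(a_K+K\beta^2/4).$$

Theorems 1, 2 and 4 use $K=\kappa$. Theorem 3 uses $K$ close to one.

**Lemma 3** *For each $u>0$ there is a function $\rho_u\ge0$ of $X$ such that*
$$E\big[\exp\{\beta(\langle\theta,X-c\rangle-\rho_u)\}\mid U\big]\le\exp(a_K+Ku\beta^2/4)\tag{3}$$
*for every leaf $U$ of $S_u$ with centroid $c$, every $\mathcal Y$-direction $\theta$ of $U$, every $\beta\ge0$ and every $1<K\le\kappa$. Moreover $\|\rho_u\|_2\le\omega(u)$, where $\omega$ may be chosen as follows.*

a. *If $\delta=0$, then $\omega\equiv0$.*

b. *Given $\eta,b>0$ and $0<u_0<u_1$, there is a $\delta_0>0$, depending only on these four numbers, with the following property. If $\delta<\delta_0$ and $E[\|X\|^2;\|X\|>b]\le\eta^2$, then $\omega=3\eta$ on $[u_0,u_1]$ and $\omega=\sqrt V$ elsewhere.*

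**Proof:** Condition on a leaf $U$ of probability $w$. Put $\xi=\langle\theta,X-c\rangle/\sqrt u$ and $p=\Pr\{\xi>z\}$. If $0<p<1$, the split $\{\xi>z\}$ has score at most $u$, and (1) gives
$$E[\xi;\,\xi>z]\le\sqrt{p(1-p)(H_b(p)+\delta/w)}\le m(p)+\sqrt{p\delta/w}.\tag{4}$$
If $p\in\{0,1\}$, the left side is zero. When $\delta=0$, Lemma 2 now gives (3) with $\rho_u=0$. Part (b) follows by truncation, as shown in Appendix B. □

**Lemma 4** *Let $W=X+\sqrt vZ$ with $v\ge0$, and let $\Xi$ and $Y$ be any random variables. Let $\Theta$ be a square integrable function of $(L_u,Y)$ that is always zero or a positive multiple of a $\mathcal Y$-direction of $L_u$. Then for $1<K\le\kappa$,*
$$E\big\langle\Theta,\,E[W\mid L_u,\Xi]-S_u(X)\big\rangle\le\|\Theta\|_2\Big(\sqrt{(Ku+2v)\,(I(\Xi;Y\mid L_u)+a_K)}+\omega(u)\Big).$$

**Proof:** Put $M=E[W\mid L_u,\Xi]$ and $\rho'=E[\rho_u\mid L_u,\Xi]$. By the independence of $Z$ and Jensen's inequality, (3) remains true when $X,\rho_u,Ku$ are replaced by $M,\rho',Ku+2v$.

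Fix a value $(U,y)$ of $(L_u,Y)$ at which $\Theta\neq0$, and let $\theta=\Theta/\|\Theta\|$. Let $J$ be the relative entropy of the law of $\Xi$ given $(U,y)$ with respect to its law given $U$. The variational inequality for relative entropy shows that
$$\beta\,E[\langle\theta,M-c\rangle-\rho'\mid U,y]\le J+a_K+(Ku+2v)\beta^2/4.$$
Optimizing over $\beta>0$ yields
$$E[\langle\theta,M-c\rangle\mid U,y]\le\sqrt{(Ku+2v)(J+a_K)}+E[\rho'\mid U,y].$$
Multiply by $\|\Theta\|$, take expectations, and apply the Cauchy–Schwarz inequality. The mean of $J$ is $I(\Xi;Y\mid L_u)$, and $\|\rho'\|_2\le\omega(u)$. □

## 6 Comparison with an Arbitrary Code

Let $C_0=\frac{16}{9}\kappa\log4$, so that $C_0<5.89$. The next proposition is the central estimate of the paper.

**Proposition 1** *Let $Y$ take values in $\mathcal Y$, with $E\|X-Y\|^2\le D'<\infty$. For every $\lambda>0$,*
$$\int_\lambda^\infty\frac{F(u)-D'}{u^2}\,du\le C_0\,I(X;Y)+3\big(\sqrt V+\sqrt{D'}\big)\int_\lambda^\infty\frac{\omega(u)}{u^2}\,du.\tag{5}$$

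**Proof:** We may assume that $I(X;Y)<\infty$ and $D'=E\|X-Y\|^2$. Let $\Xi_u=L_u$ for $u\ge\lambda$, and let $\Xi_u=X$ for $u<\lambda$. Define
$$M_u=E[X\mid\Xi_u],\qquad i(u)=I(\Xi_u;Y),\qquad\alpha(u)=E\|Y-M_u\|^2,$$
$$\Phi(u)=\alpha(u)+E\|X-M_u\|^2-D'.$$
The function $\Phi$ is bounded. It vanishes for $u<\lambda$, and equals $\alpha(u)+F(u)-D'$ for $u\ge\lambda$.

Fix $u\ge\lambda$. Expanding the square gives
$$\alpha(u)-\alpha(u/4)=2E\langle Y-M_u,\,M_{u/4}-M_u\rangle-E\|M_{u/4}-M_u\|^2.$$
By orthogonality, the last expectation equals $E\|X-M_u\|^2-E\|X-M_{u/4}\|^2$. Hence
$$\Phi(u)-\Phi(u/4)=2E\langle Y-M_u,\,M_{u/4}-M_u\rangle.$$
Apply Lemma 4 with $v=0$, $K=\kappa$, $\Xi=\Xi_{u/4}$ and $\Theta=Y-M_u$. By the chain rule, the conditional information is $i(u/4)-i(u)$. Using $2\sqrt{xy}\le\frac34x+\frac43y$ and $\sqrt{\alpha(u)}\le\sqrt V+\sqrt{D'}$, we find that
$$\Phi(u)-\Phi(u/4)\le\tfrac34\alpha(u)+\tfrac43\kappa u\,\big(i(u/4)-i(u)\big)+2\big(\sqrt V+\sqrt{D'}\big)\omega(u).\tag{6}$$

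Integrate (6) against $u^{-2}du$ over $[\lambda,\infty)$. Since $\Phi$ vanishes below $\lambda$, a change of variables shows that the left side becomes
$$\frac34\int_\lambda^\infty\frac{\Phi(u)}{u^2}\,du=\frac34\int_\lambda^\infty\frac{\alpha(u)+F(u)-D'}{u^2}\,du.$$
The terms involving $\alpha$ therefore cancel. The information term telescopes:
$$\int_\lambda^\infty\big(i(u/4)-i(u)\big)\frac{du}u\le\int_{\lambda/4}^\lambda i(u)\,\frac{du}u=I(X;Y)\log4.$$
Multiplying by $4/3$ gives (5). □

**Proof of Theorem 1:** Here $\omega\equiv0$. By Lemma 1 and Proposition 1, $G(D)\le C_0I(X;Y)$ whenever $Y\in\mathcal Y$ and $E\|X-Y\|^2\le D$. Taking $\mathcal Y=\mathbb R^d$ proves (a).

For (b), suppose that $E\|X-Y\|^2\le D/2$, and let $Y'$ be a conditionally independent copy of $X$ given $Y$. Then $Y'$ lies in the support of $P$, and $I(X;Y')\le I(X;Y)$. Moreover $E\|X-Y'\|^2=2E\|X-E[X\mid Y]\|^2\le D$. Apply the same bound to $Y'$. □

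For positive charges, the error term in (5) must be controlled.

**Proposition 2** *Suppose that $E\|X-Y\|^2\le D'<D$ and $I(X;Y)\le I<\infty$. Let $\gamma>0$, and put $\lambda_0=(D-D')/(C_0I+\gamma)$. If $\delta$ is sufficiently small, every run of an optimal rule satisfies*
$$F(\lambda_0)\le D\qquad\text{and}\qquad G^+(D)\le C_0I+\gamma.$$

**Proof:** Use Lemma 3(b) with $u_0=\lambda_0$. For $\lambda\ge\lambda_0$, the last term of (5) is at most
$$3\big(\sqrt V+\sqrt{D'}\big)\big(3\eta/\lambda_0+\sqrt V/u_1\big).$$
Choose $\eta$ and $u_1$ to make this less than $\gamma$. Then choose $b$ so that $E[\|X\|^2;\|X\|>b]<\eta^2$, and let $\delta<\delta_0$.

If $F(\lambda_0)>D$, the left side of (5) at $\lambda_0$ exceeds $(D-D')/\lambda_0=C_0I+\gamma$, which is impossible. Thus $F(\lambda_0)\le D$. The supremum in Lemma 1 may then be restricted to $\lambda\ge\lambda_0$, where (5) bounds it by $C_0I+\gamma$. □

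**Proof of Theorem 2(a):** Proposition 2 gives $\bar G(D)\le C_0R(D')$ for each $D'\in(0,D)$. Let $D'\uparrow D$. □

## 7 Reducing the Constant

An optimal split cannot have much probability near its boundary. The next lemma expresses this by showing that the outcome of the split can nearly be recovered from a noisy copy of $X$.

**Lemma 5** *Let $A$ be a split of highest score $s$ for a cell $U$ of probability $w$. Let $0<\epsilon\le1/4$, and let $W=X+\sqrt vZ$ with $0<v\le\epsilon^2s/8$. Then*
$$w\,H(1_A(X)\mid W,\,X\in U)\le2\epsilon\,\Delta D/s.$$

**Proof:** Condition on $U$. Let $B\in\{0,1\}$ indicate the side of the split, labeled so that $p=\Pr\{B=1\}\le1/2$. To any binary label $B'$, codewords $c'_0,c'_1$ and probability vector $(p'_0,p'_1)$, assign the cost
$$E\big[\|X-c'_{B'}\|^2/s-\log p'_{B'}\big].\tag{7}$$
For a fixed label, the cost is minimized by the centroids and the true probabilities. It then equals a constant minus $(\Delta D'-s\Delta H')/(ws)$, where $\Delta D'$ and $\Delta H'$ are the quantities (1) for that label. Every halfspace has $\Delta D'-s\Delta H'\le s\delta$, with equality for $A$. Thus $B$, with $c_0,c_1$ and $(q,p)$, has the least cost among halfspace labels.

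Define the affine function
$$\ell(x)=\big(\|x-c_0\|^2-\|x-c_1\|^2\big)/s+\log(p/q).$$
For real $t$, compare $B$ with the label $1\{\ell+t>0\}$, the same codewords, and the probabilities $(q,pe^t)/(q+pe^t)$. This gives
$$E(\ell(X)+t)_+-E[B\ell(X)]\le\log(q+pe^t).\tag{8}$$

Write $\ell(W)=\ell(X)+\tau N$, where $N$ is standard normal and $\tau^2=4v\|c_1-c_0\|^2/s^2$. Let $\Lambda$ be an independent standard logistic variable, so that $E(x+\Lambda)_+=\log(1+e^x)$. Put
$$b=\log Ee^{\tau N+\epsilon\Lambda}=\frac{\tau^2}2+\log\frac{\pi\epsilon}{\sin\pi\epsilon}\le\frac{\tau^2}2+2\epsilon^2.$$
Predict $B$ from $W$ with log odds $x=(\ell(W)-b)/\epsilon$. The logarithmic loss is $\log(1+e^x)-Bx$, and its mean is an upper bound on $H(B\mid W)$. The variable $t=\tau N+\epsilon\Lambda-b$ is independent of $X$, and $Ee^t=1$. By (8) and Jensen's inequality,
$$\epsilon H(B\mid W)\le E(\ell(X)+t)_+-E[B\ell(X)]+pb\le pb.$$
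Finally, $q\ge1/2$ and $H_b(p)\ge2p\log2$ imply that
$$\frac{wp\tau^2}{2}\le\frac{4v\,\Delta D}{s^2}\le\frac{\epsilon^2\Delta D}{2s},\qquad 2wp\le\frac{\Delta H}{\log2}\le\frac{3\Delta D}{2s}.$$
Hence $wpb\le2\epsilon^2\Delta D/s$. □

**Proof of Theorem 2(b) and (c):** Let $D'=\epsilon^3D$, and choose $Y$ with $E\|X-Y\|^2\le D'$ and $I=I(X;Y)<\infty$. Take $\gamma,\lambda_0,\delta$ as in Proposition 2. Put $v=\epsilon^2\lambda_0/8$ and $W=X+\sqrt vZ$, with $Z$ independent of $(X,Y)$.

Lemma 5 applies to every split of $S_{\lambda_0}$, and $\Delta D/s=\Delta H+\delta$. By the chain rule,
$$H(T_j)\le I(X;W)+2\epsilon\,(H(T_j)+j\delta)\qquad\text{whenever }T_j\le S_{\lambda_0}.$$
Since $F(\lambda_0)\le D$, linear interpolation gives $G(D)\le I(X;W)+2\epsilon G^+(D)$. Also
$$I(X;W)\le I(X;Y)+I(X;W\mid Y)\le I+\frac{D'}{2v}=I+\frac{4\epsilon}{1-\epsilon^3}(C_0I+\gamma).$$
Thus $G(D)\le I+6.1\epsilon(C_0I+\gamma)$. As $6.1C_0<36$ and $\gamma$ is arbitrary, (b) follows.

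Applying the Gaussian upper bound to the residual $X-Y$ of a test channel shows that $R(\epsilon^3D)\le R(D)+\frac{3d}2\log(1/\epsilon)$. If $R(0+)=\infty$, it follows that $R(\epsilon^3D)/R(D)\to1$ as $D\downarrow0$. If $R(0+)<\infty$, the same limit is immediate. Part (c) now follows from (b) and $\bar G\ge R$. □

## 8 Asymptotic Rate for Long Blocks

Fix $D\in(0,\sigma^2)$; for larger $D$, both $g$ and $r$ vanish. For each $d\ge2$, choose a run of an optimal rule on the $d$-block $X$ such that $G(dD)\ge\bar G_d(dD)-1$, with a charge so small that $\omega\le1$ on $[1/d,d]$. By Helly's theorem, we may pass to a subsequence along which
$$G(dD)/d\to g(D)\qquad\text{and}\qquad F(u)/d\to f(u)\ \text{ for all }u>0.$$
The function $f$ is nondecreasing and bounded by $\sigma^2$. In the order notation below, all parameters other than $d$ are fixed.

**Lemma 6** *Let $\sigma_1^2,\ldots,\sigma_d^2$ be the eigenvalues of the covariance matrix of $X$, and put $F^*(u)=\sum_i\min(\sigma_i^2,u/2)$. For each $u>0$,*
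$$F(u)\le F^*(u)+o(d).$$

**Proof:** Let $\Pi$ be the projection onto the eigenvectors with eigenvalue above $u/2$, and let $k$ be its rank. Put $b=E\|\Pi(X-S_u(X))\|^2\le d\sigma^2$. Each remaining eigenvector contributes at most its eigenvalue to $F(u)$, so it suffices to prove that $b\le ku/2+o(d)$.

For $t>0$, let $Y=\Pi(X+\sqrt tZ)$ and $\Theta=Y-\Pi S_u(X)$. Then
$$E\langle\Theta,X-S_u(X)\rangle=b,\qquad\|\Theta\|_2^2=b+kt,\qquad I(X;Y\mid L_u)\le\frac b{2t}.$$
Lemma 4, with $v=0$ and $\Xi=X$, gives
$$b\le\sqrt{b\cdot\tfrac{Ku}2(k+b/t)}+O(\sqrt d).$$
By the inequality of arithmetic and geometric means, $b\le\frac{Ku}2(k+d\sigma^2/t)+O(\sqrt d)$. Since $K>1$ and $t>0$ are arbitrary, the result follows. □

In particular $f(u)\le u/2$. For large $d$, the integrand $(F(u)-dD)_+$ therefore vanishes on $u\le D$. Lemma 1 and dominated convergence give
$$g(D)\le\int_0^\infty\frac{(f(u)-D)_+}{u^2}\,du.\tag{9}$$

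**Proof of Theorem 3(a):** In the same way, Lemmas 1 and 6 give
$$G(dD)\le\int_0^\infty\frac{(F^*(u)-dD)_+}{u^2}\,du+o(d).$$
Choose $\lambda$ so that $F^*(\lambda)=dD$. Integration by parts shows that the integral equals $\sum_i\frac12\log^+(2\sigma_i^2/\lambda)$. This is the reverse water-filling formula for a Gaussian vector with the covariance of $X$. □

**Proof of Theorem 3(b):** Define $\psi$ on $[0,1/4]$ by $\psi(p(1-p))=H_b(p)$. With $t=\sqrt{1-4x}$, one has $\psi'(x)=2\,\mathrm{artanh}(t)/t$, so $\psi$ is increasing and concave. Jensen's inequality, applied to the single-letter formula for $r$, gives $r(D)\ge\psi(\sigma^2)-\psi(D)$.

Fix $x\in(0,1/4)$ and $u<1/\psi'(x)$, and choose $K\in(1,\kappa]$ with $Ku\psi'(x)<1$. Let $x_i$ be the conditional variance of the $i$th coordinate given $L_u$, and put $b=\sum_iE(x_i-x)_+$. Given $L_u$, pass each coordinate with $x_i>x$ independently through a binary channel whose two posterior distributions have variance $x$. Such a channel exists because the prior mean lies between the two posterior means. Let $Y$ be the list of outputs. Then
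$$I(X;Y\mid L_u)\le\sum_iE(\psi(x_i)-\psi(x))_+\le\psi'(x)\,b.$$

The vector $\Theta=E[X\mid L_u,Y]-S_u(X)$ satisfies $E\langle\Theta,X-S_u(X)\rangle=\|\Theta\|_2^2\ge b$. By Lemma 4,
$$\sqrt b\le\sqrt{Ku(\psi'(x)b+a_K)}+1,$$
so $b=O(1)$ and $f(u)\le x$. Thus $f(u)>x$ only if $u\ge1/\psi'(x)$. By (9) and Fubini's theorem, $g(D)\le\int_D^{\sigma^2}\psi'(x)\,dx\le r(D)$. □

Let $\bar h$ be the differential entropy rate of the process, now assumed finite. Let $\bar h(v)$ be the entropy rate after white Gaussian noise of variance $v$ is added. For fixed $d$, $h(X+\sqrt vZ)$ decreases to $h(X)$ as $v\downarrow0$; see [11]. Each entropy rate is the infimum of the normalized block entropies, and therefore
$$\bar h(v)\downarrow\bar h\quad\text{as }v\downarrow0.\tag{10}$$

**Lemma 7** *For every $v>0$,*
$$\int_0^\infty\frac{f(u)}{(u+2v)^2}\,du\le\bar h(v)-\tfrac12\log(2\pi ev).$$

**Proof:** Let $W=X+\sqrt vZ$ and $u'<u$. Apply Lemma 4 with $\Xi=W$, $Y=L_{u'}$ and $\Theta=S_{u'}(X)-S_u(X)$. Its left side is $\|\Theta\|_2^2=F(u)-F(u')\le d\sigma^2$. It follows that
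$$\frac{F(u)-F(u')}{Ku+2v}\le I(W;L_{u'}\mid L_u)+O(\sqrt d).$$
Sum along a fixed grid $u_0>\cdots>u_n>0$. The information terms add up to at most $I(W;X)=h(W)-\frac d2\log(2\pi ev)$. Dividing by $d$, and letting $d\to\infty$ and then $K\downarrow1$, we obtain
$$\sum_{j=1}^n\frac{f(u_{j-1})-f(u_j)}{u_{j-1}+2v}\le\bar h(v)-\tfrac12\log(2\pi ev).$$
The sum equals $\int_{u_n}^\infty(f(\underline u)-f(u_n))(u+2v)^{-2}du$, where $\underline u$ is the largest grid point not exceeding $u$. Refine the grid and extend it toward $0$ and $\infty$. As $f$ is bounded and monotone with $f(0+)=0$, the integrals converge to the one in the statement. □

**Proof of Theorem 3(c):** Define
$$\Gamma(\lambda)=\int_\lambda^\infty\frac{f(u)}{u^2}\,du+\tfrac12\log(\pi\lambda)-\bar h.$$
This function is nondecreasing because $f(u)\le u/2$. It is also nonnegative. Indeed, comparing each leaf of $S_\lambda$ with a normal law of covariance $(\lambda/2)I$ about its centroid, and then using Lemma 1, gives
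$$h(X)-\tfrac d2\log(\pi\lambda)\le H(S_\lambda)+\frac{F(\lambda)}\lambda\le\int_\lambda^\infty\frac{F(u)}{u^2}\,du.$$

Let $\Lambda$ be a random variable with $\Pr\{\Lambda\le u\}=u^2/(u+2v)^2$. Then $\Pr\{\Lambda>2v\}=3/4$, and
$$E\log\frac\Lambda{2v}=\int_0^12t\log\frac t{1-t}\,dt=1.$$
By Fubini's theorem and Lemma 7,
$$\tfrac34\Gamma(2v)\le E\,\Gamma(\Lambda)=\int_0^\infty\frac{f(u)\,du}{(u+2v)^2}+\tfrac12\log(2\pi ev)-\bar h\le\bar h(v)-\bar h.\tag{11}$$
Although $f$ depends on $D$, the right side of (11) does not.

Let $r_0(D)=\bar h-\frac12\log(2\pi eD)$ be the Shannon lower bound on $r(D)$. By (9), $g(D)$ is at most the supremum over $x>0$ of
$$\int_{2Dx}^\infty\frac{f(u)-D}{u^2}\,du=r_0(D)+\Gamma(2Dx)-\tfrac12\Big(\log x+\frac1x-1\Big).\tag{12}$$
Choose $x_0$ so that $\frac12(\log x_0-1)\ge\frac43(\bar h(1)-\bar h)$. There are three cases.

- If $Dx>1$, the left side of (12) is at most $\sigma^2/2$, which is less than $r_0(D)$ for small $D$.
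- If $Dx\le1$ and $x>x_0$, then (11) shows that (12) is at most $r_0(D)$.
- If $x\le x_0$, then (11) shows that (12) is at most $r_0(D)+\frac43(\bar h(Dx_0)-\bar h)$.

Hence $0\le g(D)-r(D)\le\frac43(\bar h(Dx_0)-\bar h)$ for small $D$. By (10), this tends to zero. □

## 9 Large Sample Performance

**Proof of Theorem 4:** Since $C_0<6$ and $R$ is continuous and positive at $D$, we can choose $Y$ and numbers $D',I,\gamma>0$ with
$$E\|X-Y\|^2<D'<D,\qquad I(X;Y)<I,\qquad C_0I+\gamma\le6R(D).$$
Apply the channel $P_{Y|X}$ to $\hat P_n$. The resulting mutual information is at most the $\hat P_n$-average of the relative entropy of $P_{Y|X=x}$ with respect to $P_Y$. By the ergodic theorem, the two strict inequalities involving $Y$ hold under $\hat P_n$ for all large $n$, almost surely. So do the strict inequalities used to choose $\eta,u_1,b$ in the proof of Proposition 2.

That proposition therefore applies to $\hat P_n$ for all large $n$, with a nonrandom $\delta_0$. The empirical mean code length of $Q_n$ is at most $6R(D)$, and both of its trees are subtrees of $S_{\lambda_0}$.

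Fix $\delta\in(0,\delta_0)$. By (2), these trees have a bounded number of splits. Truncating $X$ at a level $b'$ in (1) shows that each split satisfies
$$\sqrt{\lambda_0\delta}\le\sqrt{\Delta D}\le2b'\sqrt{wpq}+\Big(\int_{\|x\|>b'}\|x\|^2d\hat P_n\Big)^{1/2}.$$
For a suitable fixed $b'$, the last term is eventually less than $\frac12\sqrt{\lambda_0\delta}$. The empirical probabilities of the leaves are then bounded away from zero, so the codewords and code lengths are bounded.

With probability one, the $\hat P_n$-integrals of $1$, $x$ and $\|x\|^2$ converge to their $P$-integrals uniformly over polytopes with a bounded number of faces. This follows from the ergodic theorem and the finite bracketing of these classes when $P$ has a density [16, Appendix C]. The differences between the empirical and true distortions and code lengths of $Q_n$ therefore tend to zero. □

## Appendix A: Proof of Lemma 2

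We first show that
$$-m(p)\,m''(p)\le\kappa/2,\qquad0<p<1.\tag{13}$$
By symmetry, assume that $p\le q=1-p$. Write $H=H_b(p)$. Since $H''=-1/(pq)$, differentiation gives
$$-mm''=\frac12+H+\frac{((q-p)H-pqH')^2}{4pqH}=\frac12+H+\frac{pq\,(\phi(q)-\phi(p))^2}{4H},$$
where
$$\phi(x)=\frac{x\log(1/x)}{1-x}=\int_0^1\frac{x\,dt}{x+t(1-x)}.$$
The integral shows that $\phi$ is increasing and at most one, and that $\phi(x)/x$ is decreasing. Hence
$$0\le\phi(q)-\phi(p)\le1-p/q\le2(q-p).$$
Also $H\ge2pq$, because $\log(1/x)\ge1-x$. The last term in the formula for $-mm''$ is therefore at most $(q-p)^2/2$. By Pinsker's inequality this is at most $\log2-H$, which proves (13).

Let $N$ be standard normal, let $z_p$ satisfy $\Pr\{N>z_p\}=p$, and put $\mathcal I(p)=E[N;N>z_p]$. Then $\mathcal I''=-1/\mathcal I$. Set $\varsigma=\sqrt{\kappa/2}$. The function $m-\varsigma\mathcal I$ vanishes at $0$ and $1$. At a positive interior maximum it would satisfy $-mm''\ge\varsigma m/\mathcal I>\varsigma^2$, contrary to (13). Thus $m\le\varsigma\mathcal I$.

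For real $z$ and $p=\Pr\{\xi>z\}$, it follows that
$$E(\xi-z)_+\le\varsigma\mathcal I(p)-zp=E[\varsigma N-z;\,N>z_p]\le E(\varsigma N-z)_+.$$
Since $e^{\beta x}=\beta^2\int(x-z)_+e^{\beta z}dz$ for $\beta>0$, we obtain $Ee^{\beta\xi}\le e^{\kappa\beta^2/4}$.

Now let $1<K<\kappa$. For $z>0$, the hypothesis gives $zp\le m(p)\le p\sqrt{\log(e/p)}$, so $\Pr\{\xi>z\}\le e^{1-z^2}$. Integrating this tail bound gives $E\exp(\xi_+^2/K)\le1+e/(K-1)$. The inequality $\beta\xi\le K\beta^2/4+\xi_+^2/K$ completes the proof. □

## Appendix B: Proof of Lemma 3(b)

For $u\notin[u_0,u_1]$, take $\rho_u=\|X-S_u(X)\|$. The exponent on the left of (3) is then nonpositive.

Let $u\in[u_0,u_1]$. Put $X''=X1\{\|X\|>b\}$ and $\rho''=\|X''-E[X''\mid L_u]\|$. Then $\|\rho''\|_2\le\eta$ and $\|X-S_u(X)\|\le2b+\rho''$. Let $B=2b/\sqrt{u_0}$. Since $m(p)/p\to\infty$ as $p\downarrow0$, there is a $p_0>0$ such that $Bp\le m(p)$ for $p\le p_0$.

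Call a leaf *light* if its probability is less than $w_0$. By (2) and $V\le b^2+\eta^2$, the light leaves have total probability at most $(b^2+\eta^2)/(u_0\log(1/w_0))$. Fix $w_0$ so that this is at most $(\eta/2b)^2$. Define
$$\zeta=\sqrt{\delta/(w_0p_0)},\qquad\rho_u=\rho''+2b\,1\{L_u\text{ is light}\}+\sqrt u\,\zeta.$$
If $\delta<\delta_0=\eta^2w_0p_0/u_1$, then $\|\rho_u\|_2\le3\eta$.

On a light leaf, the exponent in (3) is again nonpositive. On any other leaf, let $\xi$ be as in (4), and put $\xi'=\min(\xi,B)-\zeta$. Then $\langle\theta,X-c\rangle-\rho_u\le\sqrt u\,\xi'$.

Every nonempty set $\{\xi'>z'\}$ has the form $\{\xi>z\}$. Let $p$ be its conditional probability. If $p\le p_0$, the integral of $\xi'$ over this set is at most $Bp\le m(p)$. If $p>p_0$, then by (4) it is at most $m(p)+\sqrt{p\delta/w_0}-\zeta p\le m(p)$. Lemma 2 applied to $\xi'$ now gives (3). □

## Appendix C: Existence of Optimal Splits

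Existence is clear when the support is finite. Let $\delta>0$, and condition on a cell where $P$ is not a point mass. Allow randomized labels, with $\Pr\{B=1\mid X\}=\phi(X)$. The pairs $(p,\mu)=(E\phi,E[\phi\,(X-c)])$ form a compact set, by weak compactness of $\{0\le\phi\le1\}$.

The score is a continuous function of $(p,\mu)$, with value zero at $p\in\{0,1\}$. Indeed, $\|\mu\|^2\le pE[\phi\|X-c\|^2]=o(p)$ as $p\to0$, and similarly as $p\to1$. The score therefore attains a maximum $s>0$.

Keep the centroids and probabilities of a maximizer, and replace its label by $1\{\ell>0\}$, with $\ell$ as in Lemma 5. This cannot increase the cost (7). The halfspace $\{\ell>0\}$ thus has $\Delta D-s\Delta H\ge s\delta>0$, so it is a split with score $s$. □

## Appendix D: Proof of Theorem 5

Put $n=m/8$. Let $X=(X',X'')$, where $X'$ is uniform on the standard basis of $\mathbb R^m$, and $X''$ is independent and uniform on $\{\pm\sqrt{2/m}\}^n$. The reproduction $(X',0)$ shows that $R(1/4)\le\log m$.

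Consider a cell obtained by fixing fewer than $n$ of the signs. The largest eigenvalue of its covariance is $2/m$, with eigenspace spanned by the free sign coordinates. Every other eigenvalue is at most $1/m$. For a split $A$, put $\phi=(1_A-p)/\sqrt{pq}$. By (1) and the Cauchy–Schwarz inequality,
$$\Delta D=w\,\|E[\phi\,(X-c)\mid U]\|^2\le2w/m.$$
Equality requires $\phi$ to be a linear combination of the free signs. As $\phi$ takes only two values, it then depends on a single sign. An axis-parallel split attains equality, so every rule allowed in [16] splits on a free sign.

These splits gain $2^{1-j}/m$ at depth $j<n$, whereas a split at depth $n$ gains at most $2^{-n}/m$. The procedure therefore begins by building the complete tree of depth $n$. That tree has distortion $1-1/m$ and entropy $n\log2$. Earlier trees have larger distortion, and later trees have larger entropy. □
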